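\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\emph{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Observability at finitely many times]{A density threshold for observing
one-dimensional Schr\"odinger equations at finitely many times}
\author{Claude}
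\date{Autonomous unpublished manuscript}

\begin{abstract}
Su, Sun and Yuan showed that the Schr\"odinger equation on $\R$ with a bounded
real potential is observable from a thick set over any time interval. We ask
whether the interval can be replaced by $N$ instants. For a union of intervals
with lengths bounded below and lower Beurling density $\delta$, not necessarily
periodic, we prove that $N\delta\ge1$ is necessary for every bounded real
potential. Conversely, if $N\delta>1$, any $N$ distinct and sufficiently close
instants observe the free equation. For bounded uniformly continuous real
potentials the same instants give observability up to an $H^{-1}$ remainder, and
finitely many more instants remove it. Thickness alone is not enough: there are
thick sets of density arbitrarily close to one that fail for every bounded real
potential and every finite set of instants.
\end{abstract}
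\maketitle

\section{Introduction}
\subsection{Main results}
Let $V\in L^\infty(\R)$ be real-valued, and let $u$ solve
\begin{equation}\label{eq:LS}
i\partial_tu-\partial_x^2u+V(x)u=0,\qquad u(0)=u_0\in L^2(\R).
\end{equation}
A measurable set $\Omega\subset\R$ is $(L,\zeta)$-thick if it fills at least a
proportion $\zeta$ of each interval of length $L$. Su, Sun and Yuan
\cite[Theorem 1.2]{SSY} proved that, for thick $\Omega$, continuous $V$ and every
$T>0$,
\begin{equation}\label{eq:SSY}
\|u_0\|_{L^2(\R)}^2\le Ce^{C/T^2}\int_0^T\|u(t)\|_{L^2(\Omega)}^2\dd t.
\end{equation}
They also explain how to remove the continuity of $V$. Thus the time of
observation can be made as short as one likes. We study how far it can be reduced
further, namely to finitely many instants:
\begin{equation}\label{eq:snap}
\|u_0\|_{L^2(\R)}^2\le C\sum_{j=1}^N\|u(t_j)\|_{L^2(\Omega)}^2
\qquad\text{for all }u_0\in L^2(\R).
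\end{equation}
We also consider the weaker, high-frequency version
\begin{equation}\label{eq:high}
\|u_0\|_{L^2(\R)}^2\le C\sum_{j=1}^N\|u(t_j)\|_{L^2(\Omega)}^2
+C\|u_0\|_{H^{-1}(\R)}^2\qquad\text{for all }u_0\in L^2(\R).
\end{equation}

\begin{definition}
For $r>0$, an open set $\Omega\subset\R$ is \emph{$r$-coarse} if each of its
components has length at least $r$. The lower Beurling density of a measurable
set $\Omega$ is
\[
\dens\Omega=\lim_{\ell\to\infty}\inf_{x\in\R}\frac{|\Omega\cap[x,x+\ell]|}{\ell}.
\]
It is positive exactly when $\Omega$ is thick.
\end{definition}

Our first result bounds the number of instants from below.

\begin{theorem}\label{thm:lower}
Let $V\in L^\infty(\R)$ be real-valued and let $\Omega$ be $r$-coarse for some
$r>0$. If \eqref{eq:high} holds for some $t_1,\dots,t_N\in\R$, then
$N\dens\Omega\ge1$.
\end{theorem}

The second result, which takes most of the work, shows that this threshold is the
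right one. It requires no periodicity of the set and no arithmetic condition on
the instants.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\Omega$ be
$r$-coarse, and let $t_1<\dots<t_N$ satisfy
\begin{equation}\label{eq:cond}
\Big(1-\frac{C_0N(t_N-t_1)}{r^2}\Big)N\dens\Omega>1.
\end{equation}
\begin{enumerate}
\item If $V=0$, then \eqref{eq:snap} holds.
\item If $V$ is real-valued, bounded and uniformly continuous, then
\eqref{eq:high} holds.
\item For $V$ as in \emph{(ii)}, \eqref{eq:snap} holds once finitely many
suitable instants of $[t_1,t_N]$ are added to $t_1,\dots,t_N$.
\end{enumerate}
\end{theorem}

The third result shows that no such improvement of \eqref{eq:SSY} is possible for
general thick sets.

\begin{theorem}\label{thm:example}
For each $\zeta\in(0,1)$ there is an open $(1,\zeta)$-thick set for which
\eqref{eq:high}, and hence \eqref{eq:snap}, fails for every real-valued
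$V\in L^\infty(\R)$ and every finite set of instants.
\end{theorem}

Inequality \eqref{eq:snap} says that the map
$(h_j)\mapsto\sum_je^{-it_j(-\partial_x^2+V)}\one_\Omega h_j$ has an adjoint that
is bounded below. It is therefore equivalent to exact controllability in
$L^2(\R)$ by impulses $u(t_j^+)-u(t_j^-)=\one_\Omega h_j$, with
$h_j\in L^2(\R)$. Theorems \ref{thm:lower} and \ref{thm:main} give the following.

\begin{corollary}
Let $T>0$, and let $\Omega$ be $r$-coarse with $\delta=\dens\Omega>0$. Let $N_*$
be the least number of impulses supported in $\Omega$, at fixed instants of
$(0,T)$, that control \eqref{eq:LS} exactly. If $V$ is real-valued, bounded and
uniformly continuous, then $1/\delta\le N_*<\infty$. If $V=0$ and
$1/\delta\notin\Z$, then $N_*=\lceil1/\delta\rceil$.
\end{corollary}

\begin{remark}
Some restriction on the instants is needed in Theorem \ref{thm:main}. Suppose that
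$V=0$, that $\Omega$ is $2\pi$-periodic and not dense, and that all $t_j$ lie in
$2\pi\Z$. Let $p\ne0$ be smooth, $2\pi$-periodic and zero on $\Omega$. Then the
data $e^{-(x/X)^2}p(x)$ violate \eqref{eq:snap} as $X\to\infty$, whatever $N$ is.

We do not treat the critical case $N\dens\Omega=1$, and the constant $C$ in
Theorem \ref{thm:main} is not explicit. We do not know whether the extra instants
in (iii) are needed, or whether uniform continuity can be dropped.
\end{remark}

\subsection{Previous results}
Huang, Wang and Wang \cite{HWW} showed that thickness characterizes observability
of the free equation on $\R$ in large time. Estimate \eqref{eq:SSY} extends this to
short times and to potentials. Burq and Zhu \cite{BZ} showed that resolvent bounds
allow the time interval to be replaced by a set of times of positive measure.

Observability at two instants goes back to Wang, Wang and Zhang \cite{WWZ}, who
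related it to uncertainty principles; see \cite{HS} for potentials. In these
works the unobserved set is bounded or has finite measure. Le Balc'h and Yu
\cite{LBY} treat sets that are thick, with density close to one, at a scale which
shrinks at infinity. They rely on the uncertainty principles of \cite{SVW,Ko}, and
they note that two instants can fail if the scale shrinks too slowly. Theorem
\ref{thm:example} gives one set that defeats all finite sets of instants and all
bounded potentials. Uniqueness at two instants from discrete sets whose spacing
tends to zero is studied in \cite{KNS,JPR}. Related results on supports with gaps
are in \cite{AO}.

In Theorem \ref{thm:main} the holes of $\Omega$ do not shrink, and they may fill
almost all of the line. Once $\dens\Omega<1/2$, Theorem \ref{thm:lower} shows that
no pair of instants suffices. The theorem then cannot be reduced to an uncertainty
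principle for a function and its Fourier transform.

\subsection{Comments on the proof}
A very fast wave packet sees a bounded potential only as a phase. This reduces
Theorems \ref{thm:lower} and \ref{thm:example} to the free equation. The first then
follows from a dimension count in the manner of Landau \cite{La}. The second uses
Dirac combs, the usual counterexamples in this subject.

Theorem \ref{thm:main} rests on a uniqueness statement. Suppose that a nonzero free
solution has many gaps at each of $N$ instants. We translate and modulate it so that
its support advances into the gaps. If the translations are arranged along a convex
polygon, the gaps belonging to different instants can be filled independently. In a
large box of phase space this produces about $N\dens\Omega$ independent solutions
per Planck cell, and there is room for only one. The scheme resembles the shifting
method of van Lint and Wilson \cite{vLW} for cyclic codes. The role of the first
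nonzero coordinate is played by the endpoint of a support, as in Titchmarsh's
convolution theorem.

The difficulty is that the sets are not periodic. The independence must then be
quantitative, although the solution may be extremely small on long stretches. We
show that a positive proportion of its pieces are not too small. We then select a
frequency scale at which most of these pieces have a well-defined endpoint.

We pass from uniqueness to \eqref{eq:snap} by Beurling's method of weak limits
\cite{Be}, used in phase space as in \cite{GOR}. Potentials are handled by a WKB
phase at high frequencies and by \eqref{eq:SSY} at low frequencies.

Section \ref{S:not} fixes notation. Section \ref{S:lower} proves Theorems
\ref{thm:lower} and \ref{thm:example}. Section \ref{S:uniq} contains the uniqueness
theorem, and Section \ref{S:main} deduces Theorem \ref{thm:main}. Two lemmas from
potential theory are proved in Appendix \ref{S:app}.

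\section{Notation and conventions}\label{S:not}
We write $\widehat f(\xi)=\int e^{-ix\xi}f(x)\dd x$, and $\check f$ for the inverse
transform. The norms of $L^2(\R)$ and $L^2(\Omega)$ are $\|\cdot\|$ and
$\|\cdot\|_\Omega$. Put
\[
D=-i\partial_x,\qquad H=D^2+V,\qquad U(t)=e^{itD^2},
\]
so that $u(t)=e^{itH}u_0$. We use the Galilean identity
\begin{equation}\label{eq:gal}
U(t)(e^{i\beta\,\cdot}f)(x)=e^{i\beta x+it\beta^2}(U(t)f)(x+2t\beta)
\end{equation}
and, for $t\ne0$, the formula
\begin{equation}\label{eq:kernel}
U(t)f(x)=c_te^{-ix^2/4t}\widehat F(-x/2t),\qquad F=e^{-ix^2/4t}f,\quad c_t\ne0.
\end{equation}

For $P\ge1$ and a bounded interval $J$, let
$\gamma_P(\xi)=(\pi P)^{-1/2}e^{-\xi^2/P}$ and $\Theta_{J,P}=\one_J*\gamma_P$. This
is an entire function with values in $[0,1]$ on $\R$, and
\begin{equation}\label{eq:Theta}
|\Theta_{J,P}(\xi+iy)-\one_J(\xi)|\le e^{(y^2-\dist(\xi,\partial J)^2)/P},
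\qquad|\check\Theta_{J,P}(s)|\le|J|e^{-Ps^2/4}.
\end{equation}
We denote by $\D_R$ the open disc of radius $R$ centred at $0$, and by $\D_R^+$ its
open upper half.

Two operations on an $r$-coarse set will be used. Deleting a discrete set of points,
we can \emph{cut} it into intervals with lengths in $[r,2r]$. Deleting a length
$\eps<r/2$ at each end of each component, we can \emph{shrink} it to an
$(r-2\eps)$-coarse set whose density is at least $1-2\eps/r$ times the original one.
Condition \eqref{eq:cond} survives a small shrinking.

\section{Lower bounds}\label{S:lower}
\subsection{Fast wave packets}

\begin{lemma}\label{le:boost}
Let $V\in L^\infty(\R)$ be real-valued, $t\in\R$, and
$u_0(x)=e^{i\nu x}w(x-x_0)$. As $\nu\to+\infty$,
\[
\|u_0\|_{H^{-1}}\to0\quad\text{and}\quad
\big\|\,|e^{itH}u_0|(\cdot+x_0-2\nu t)-|U(t)w|\,\big\|\to0,
\]
uniformly for $x_0\in\R$ and for $w$ in a compact subset of $L^2(\R)$.
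\end{lemma}

\begin{proof}
Both quantities are uniformly Lipschitz in $w$, so we may fix a Schwartz function
$w$. The first limit is clear. For the second, consider any sequence of pairs
$(\nu,x_0)$ with $\nu\to\infty$. Up to a factor of modulus one,
$u(t,s+x_0-2\nu t)$ equals the solution $v(t,s)$ of
\[
\partial_tv=iD^2v+iWv,\quad v(0)=w,\qquad
W(t,s)=V(s+x_0-2\nu t)-V(x_0-2\nu t).
\]
We have $|W|\le2\|V\|_\infty$, and
$|\int_IW(t,s)\dd t|\le\|V\|_\infty|s|/\nu$ for each bounded interval $I$. Hence
$W\to0$ weak-$*$ in $L^\infty(\R^2)$.

By Duhamel's formula, Gr\"onwall's inequality and dominated convergence, it is
enough to show that for each $t$,
\[
Q=\int_0^tU(-t')\big[W(t')U(t')w\big]\dd t'\longrightarrow0\quad\text{in }L^2(\R).
\]
The function
$\widehat Q(\xi)=\int_\R\int_0^te^{-it'\xi^2-is\xi}\,W\,U(t')w\dd t'\dd s$
tends to zero pointwise and boundedly. Minkowski's inequality in $s$ and Plancherel's
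theorem in $t'$, as in the proof of Kato smoothing, give
\[
\|\widehat Q\|_{L^2(|\xi|\ge\Lambda)}\le C\Lambda^{-1/2}\|V\|_\infty
\int_\R\|U(\cdot)w(s)\|_{L^2(0,t)}\dd s\le C'\Lambda^{-1/2}.
\]
Since $\Lambda$ is arbitrary, $Q\to0$.
\end{proof}

Set $\Omega_j=\Omega-x_0+2\nu t_j$. For data as in Lemma \ref{le:boost} we obtain
\begin{equation}\label{eq:boost}
\|u(t_j)\|_\Omega=\|U(t_j)w\|_{\Omega_j}+o(1)\qquad(\nu\to\infty).
\end{equation}

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:example}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $N\delta<1$, where $\delta=\dens\Omega$. We choose $\eta$ small, and
then $\Lambda$, $X$ and $\nu$ large, in this order. Let $\mathcal W$ be the span of the
orthonormal functions
\[
e_n=X^{-1/2}e^{i\xi_nx}\one_{[0,X]},\qquad
\xi_n\in\tfrac{2\pi}X\Z\cap[-\Lambda,\Lambda].
\]
Then $\dim\mathcal W\ge\Lambda X/\pi-1$. As $X\to\infty$,
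$\|U(t_j)e_n-e^{it_j\xi_n^2}e_n\|\to0$ uniformly in $n$. Averaging $x_0$ over a very
long interval on which $\Omega$ has density close to $\delta$, we find for each $\nu$
a point $x_0$ with
\[
\sum_j|\Omega_j\cap[0,X]|\le(N\delta+\eta)X.
\]

Let $\mathcal F_j$ be the span of the functions $e^{i\xi x}\one_I$, where $I$ is a
component of $\Omega_j\cap(0,X)$ with $|I|\ge r$, $\xi\in\frac{2\pi}{|I|}\Z$ and
$|\xi|\le(1+\eta)\Lambda$. At most two components are shorter than $r$. Expanding
$e_n$ in a Fourier series on each of the others gives
\[
\dist(\one_{\Omega_j}e_n,\mathcal F_j)^2\le\frac{2r}X+\frac{C_r}{\eta\Lambda}.
\]
So we can arrange that
$\sum_j\dist(\one_{\Omega_j}U(t_j)e_n,\mathcal F_j)^2\le\eta$ for every $n$. Moreover,
\[
\sum_j\dim\mathcal F_j\le(1+\eta)(N\delta+\eta)\frac{\Lambda X}\pi+\frac{NX}r
\le(1-c)\dim\mathcal W,\qquad c=\frac{1-N\delta}2.
\]

The $w\in\mathcal W$ such that $\one_{\Omega_j}U(t_j)w\perp\mathcal F_j$ for all $j$
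form a subspace of dimension at least $c\dim\mathcal W$. On this subspace the form
$\sum_j\|U(t_j)w\|_{\Omega_j}^2$ has trace at most $\eta\dim\mathcal W$. It is
therefore at most $\eta/c$ at some unit vector. The unit sphere of $\mathcal W$ is
compact, so \eqref{eq:boost} applies, and \eqref{eq:high} fails when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $\eps=(1-\zeta)/12$. Take a sequence $(q_n)_{n\ge1}$ of positive integers in
which every positive integer occurs infinitely often, and put
\[
\Omega=\R\setminus\bigcup_{n\ge1}
\big\{x\in[n^2,(n+1)^2]:\dist(\sqrt{q_n}\,x,\Z)\le\eps\big\}.
\]
A unit interval meets at most two of the deleted sets, each in measure at most
$6\eps$. Hence $\Omega$ is open and $(1,\zeta)$-thick.

Fix $V$, $t_1,\dots,t_N$ and $\eta>0$. Let $p=\sum c_me^{2\pi imx}$ be smooth, with
$\sum|c_m|^2=1$, and zero where $\dist(x,\Z)\ge\eps/2$. Let
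$\varphi\in C_c^\infty(0,1)$ have norm one, and set
$w(x)=X^{-1/2}\varphi(x/X)p(\sqrt q\,x)$. As $X\to\infty$ we have $\|w\|\to1$ and
\[
\limsup\|U(t_j)w-w\|\le\sum_m|c_m|\,|e^{4\pi^2im^2qt_j}-1|.
\]
By Dirichlet's approximation theorem, some integer $q\ge1$ makes the right-hand side
smaller than $\eta$ for all $j$. Fix this $q$, and then a large $X$.

By the same theorem there are arbitrarily large $\nu$ with
$\dist(2\nu t_j\sqrt q,\Z)<\eps/2$ for all $j$. Given such a $\nu$, choose a large $n$
with $q_n=q$, and $x_0\in q^{-1/2}\Z$, such that all the intervals
$x_0-2\nu t_j+[0,X]$ lie in $[n^2,(n+1)^2]$. Then $w$ vanishes on every $\Omega_j$.
By \eqref{eq:boost}, $\|u(t_j)\|_\Omega\le\eta+o(1)$, and so \eqref{eq:high} fails.
\end{proof}

\section{Uniqueness for the free equation}\label{S:uniq}
This section is devoted to the following statement.

\begin{theorem}\label{thm:uniq}
There is an absolute constant $C_0$ with the following property. Let
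$t_1<\dots<t_N$ and $T=t_N-t_1$. Let $\Omega_1,\dots,\Omega_N$ be $r$-coarse sets of
density at least $\delta>0$, where
\[
(1-C_0NT/r^2)N\delta>1.
\]
If $f\in\mathcal S'(\R)$ and $U(t_j)f$ vanishes on $\Omega_j$ for every $j$, then
$f=0$.
\end{theorem}

We argue by contradiction, so let $f\ne0$. The hypothesis forces $N\ge2$, and we may
assume that $t_1=0$.

We may also assume that $f$ is a Schwartz function. Indeed, let $k_\eps$ be a
mollifier supported in $[-\eps,\eps]$, and take $\chi$ with $\chi(0)=1$ and
$\widehat\chi\in C_c^\infty(-1,1)$. Then $k_\eps*(\chi(\eps\,\cdot)f)$ is a Schwartz
function, and it is nonzero for small $\eps$. By \eqref{eq:gal}, it satisfies the
hypothesis for the sets $\Omega_j$ shrunk by $\eps(1+2T)$.

Put $f_j=U(t_j)f$ and $F=e^{-ix^2/4t_2}f$. We normalize $f$ so that all the $f_j$ and
$\widehat F$ have $L^1$ norm at most $1$.

Cut each $\Omega_j$. Its complement is then a union of closed intervals
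$B=[p_B,q_B]$, possibly points, which we call the \emph{blocks of the $j$-th family}.
Consecutive blocks are separated by a distance between $r$ and $2r$. Since
$\delta>0$, their lengths are bounded by some $L$. For a block of the $j$-th family, let
\[
g_B=\one_Bf_j,\qquad G_B(z)=\int g_B(q_B+s)e^{-isz}\dd s.
\]
Then $f_j=\sum_Bg_B$, and
\begin{equation}\label{eq:G}
|G_B(z)|\le1\ \text{ if }\im z\ge0,\qquad
|G_B(z)|\le e^{|B||\im z|}\ \text{ if }\im z\le0.
\end{equation}

\subsection{Many blocks are not too small}
The next lemma says that a function with relatively dense spectral gaps cannot live on
a very sparse set. It is proved in Appendix \ref{S:app}.

\begin{lemma}\label{le:sparse}
Let $(\xi_m)_{m\in\Z}$ satisfy $0<2\kappa\le\xi_{m+1}-\xi_m\le\kappa'$. There are
$c\in(0,\frac12]$ and $\eps,R_0>0$, depending only on $\kappa$ and $\kappa'$, with the
following property. Let $R\ge R_0$, and let $F$ be a Schwartz function such that
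$\|\widehat F\|_{L^1}\le1$ and $\widehat F=0$ on every $[\xi_m-\kappa,\xi_m+\kappa]$.
Suppose that $|F|\le e^{-R}$ on $[-R,R]\setminus S$, where $S$ is a union of at most
$\eps R$ closed unit intervals. Then
\[
\frac1{2\pi}\Big|\int_{\xi_m}^{\xi_{m+1}}\widehat F(\xi)\dd\xi\Big|\le e^{-cR}
\qquad\text{for all }m.
\]
\end{lemma}

\begin{proposition}\label{pr:visible}
There are $c_0>0$ and a sequence of numbers $X\to\infty$ with the following property.
For each $X$ there are $A=o(X)$, $\xi_*\in\R$ and an interval of length $X$ that
contains at least $c_0X$ blocks of the first family with $|G_B(\xi_*)|\ge e^{-A}$.
\end{proposition}

\begin{proof}
Write $t=t_2$. We use Poisson's inequality for $\log|G|$, where $G$ is bounded and
holomorphic in a half-plane, and the resulting convergence of the logarithmic integral
when $G\not\equiv0$; see \cite[Chapter III]{Koo}.

\smallskip
\textbf{Step 1.} One spectral band. By \eqref{eq:kernel}, $\widehat F$ vanishes on
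$-\Omega_2/2t$. The midpoints $\xi_m$ of the components of this set satisfy the
hypothesis of Lemma \ref{le:sparse}. Number them so that
\[
h(x)=\frac1{2\pi}\int_{\xi_0}^{\xi_1}\widehat F(\xi)e^{i(\xi-\xi_0)x}\dd\xi
\]
is not identically zero. Then $\int|\log|h||\,(1+x^2)^{-1}\dd x<\infty$, and hence
$\int_{-Z}^Z|\log|h||=o(Z^2)$ as $Z\to\infty$. So there is $R=o(Z)$, with
$R\to\infty$, such that
\begin{equation}\label{eq:h}
|h(x_0)|\ge2e^{-cR}
\end{equation}
for all $x_0$ in a subset of $[-Z,Z]$ of measure at least $Z$.

\smallskip
\textbf{Step 2.} Heavy and light blocks. For a block of the first family, put
\[
\zeta_B=\frac{q_B}{2t},\qquad
\mu_B=\int_\R\frac{|\log|G_B(\zeta_B+\xi)||}{R^2+\xi^2}\dd\xi.
\]
Call $B$ \emph{heavy} if $\mu_B\le M$ and \emph{light} otherwise, where $M$ is a
constant chosen below. By \eqref{eq:G} and Poisson's inequality,
\[
\log|G_B(\zeta_B+z)|\le(L-c'\mu_B)|\im z|\qquad(|z|\le5R),
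\]
with $c'>0$ absolute. Average this over circles of radius $R$. If $M=M(L)$ is large
enough, every light block satisfies $|G_B(\zeta_B+z)|\le e^{-3R}$ for $|z|\le4R$.

Expanding $e^{-is^2/4t}$ in a power series, we have for real $\xi$
\[
|\widehat{\one_BF}(\xi)|
=\Big|\sum_{n\ge0}\frac{(i/4t)^n}{n!}G_B^{(2n)}(\zeta_B+\xi)\Big|.
\]
For $n\le R$ we use Cauchy's estimate on a disc of radius $R$. For $n>R$ we use
$|G_B^{(2n)}|\le L^{2n}$. For light $B$ and large $R$, this gives
$|\widehat{\one_BF}(\xi)|\le3e^{-3R}$ when $|\xi|\le3R$.

Let $F_1=\Theta_{[-R,R],R}(D)F$. By \eqref{eq:Theta}, a light block contributes
$O(Re^{-3R})$ to $F_1(x)$. All the blocks at distance at least $3$ from $x$ together
contribute $O(Re^{-9R/4})$. Hence $|F_1|\le e^{-R}$ at every point whose distance to
the heavy blocks is at least $3$.

On $[\xi_0,\xi_1]$ the cutoff equals $1+O(e^{-R})$. So if $x_0$ satisfies
\eqref{eq:h}, the conclusion of Lemma \ref{le:sparse} fails for $F_1(x_0+\cdot)$.
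Consequently $[x_0-2R,x_0+2R]$ contains at least $c_1R$ heavy blocks, for a constant
$c_1>0$. Integrating in $x_0$, we find that the set $\mathcal H$ of heavy blocks in
$[-2Z,2Z]$ has at least $c_2Z$ elements, with $c_2>0$. It has at most $CZ$ elements.

\smallskip
\textbf{Step 3.} A common frequency. Let $W$ run through the numbers
$2^nR\le Z/(1+t)$, $n\ge0$. For a heavy block,
\[
\sum_WW^{-2}\int_{-W}^W|\log|G_B(\zeta_B+\xi)||\dd\xi\le C\mu_B\le CM.
\]
The number of values of $W$ tends to infinity. For one of them, therefore,
\[
\sum_{B\in\mathcal H}\int_{-W}^W|\log|G_B(\zeta_B+\xi)||\dd\xi=o(W^2Z).
\]
Cover $[-2Z,2Z]$ by $O(Z/W)$ consecutive intervals of length $X=tW$. One of them
contains at least $2c_0X$ blocks of $\mathcal H$ whose total contribution to this sum
is $o(W^3)$, where $c_0>0$ is a constant.

For these blocks $\zeta_B$ varies by at most $W/2$. Thus the intervals
$[\zeta_B-W,\zeta_B+W]$ have a common part of length at least $W$. At some point
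$\xi_*$ of it, the sum of $|\log|G_B(\xi_*)||$ over these blocks is $o(X^2)$.
Chebyshev's inequality finishes the proof.
\end{proof}

From now on $X$ runs through this sequence. For each $X$ we translate and modulate $f$
so that $\xi_*=0$ and the interval is $[0,X]$. By \eqref{eq:gal} this only translates
the sets $\Omega_j$, and it preserves $\|f_j\|_{L^1}$. We may assume that
$A\ge\sqrt X$.

\subsection{Choice of parameters}
Fix a smooth function $w\ge0$, supported in $[-1,1]$, with integral $1$. For a
positive number $\lambda$, put
\[
w_j(\beta)=\lambda^{-1}w(\beta/\lambda+3j),\qquad
\phi_j(x)=\int w_j(\beta)e^{i\beta x}\dd\beta.
\]
We take $\lambda=C_1/r$, with $C_1$ an absolute constant so large that
\begin{equation}\label{eq:phi}
\sum_{k'\ne k}|\phi_j(x_k-x_{k'})|\le\tfrac14
\quad\text{for every $\tfrac r2$-separated sequence }(x_k).
\end{equation}
Note that $\phi_j(0)=1$, and that $|\beta|\le4N\lambda$ on the support of $w_j$.

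Define $\alpha_1=0$ and $\alpha_{j+1}=\alpha_j+(6j+3)\lambda(t_{j+1}-t_j)$. The points
$(t_j,\alpha_j)$ are the vertices of a convex polygonal line. Set
\[
\sigma_{jj'}(\beta)=\alpha_j-\alpha_{j'}+2(t_j-t_{j'})\beta.
\]
Let $\beta$ lie in the support of $w_{j'}$, so that $|2\beta+6j'\lambda|\le2\lambda$.
The slope of the chord from the $j'$-th to the $j$-th vertex is at least
$(6j'+3)\lambda$ if $j>j'$, and at most $(6j'-3)\lambda$ if $j<j'$. It always lies
between $9\lambda$ and $(6N-3)\lambda$. Therefore, for $j\ne j'$,
\begin{equation}\label{eq:sigma}
\sigma_0\le\sigma_{jj'}(\beta)\le\sigma_1,\qquad
\sigma_0=\lambda\min_k(t_{k+1}-t_k),\quad\sigma_1=6N\lambda T.
\end{equation}

We define $C_0=6C_1$, so that $\sigma_1/r=C_0NT/r^2<1$. By hypothesis we can choose
$\delta'\in(0,\delta)$, $\tau>0$ and $\ell\ge\max(1,r)$ such that
\begin{equation}\label{eq:slack}
\delta'\Big(1-\frac{\sigma_1+\tau}r\Big)>\frac1N\Big(1+\frac{L+4r}\ell\Big),
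\end{equation}
and such that each $\Omega_j$ fills at least a proportion $\delta'$ of every interval
of length at least $\ell$. Put $\ell_1=\ell+L+r$.

Finally let $0<\eta\le\min(1/4,r/16,\tau/4,\sigma_0/2)$ be small, and put
$K=8(\ell_1+2)/\eta^2$. In expressions such as $C\eta$ and $O(\eta)$, the constant
depends on neither $\eta$ nor $X$. All statements below are for $X$ large, depending on
$\eta$.

\subsection{Effective endpoints}
For a block $B\subset[0,X]$ of any family, define
\[
e_B(P)=\min\Big\{|B|+\frac r4,\ \inf_{z\in\D_P^+}\frac{-\log|G_B(z)|}{\im z}\Big\}.
\]
This is a nonincreasing function of $P$ with values in $[0,L+r/4]$, and there are
$O(X)$ such blocks. Let $P_0=\sqrt{AX}$, and let $n\to\infty$ so slowly that
$2^nP_0=o(X)$. By telescoping, one of the numbers $P=2^kP_0$, $1\le k\le n$, satisfies
\begin{equation}\label{eq:stable}
\sum_B\big(e_B(P/2)-e_B(P)\big)=o(X).
\end{equation}
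We fix this $P$. Then $A=o(P)$, $P=o(X)$ and $P\ge X^{3/4}$. Put
\[
e_B=e_B(P),\qquad x_B=q_B-e_B,\qquad
E_B(z)=e^{-ie_Bz}G_B(z)=\int g_B(x_B+s)e^{-isz}\dd s.
\]
By construction, $|E_B|\le1$ on $\D_P^+\cup\R$.

We call a block $B\subset[0,X]$ \emph{active} if $e_B\le|B|+r/8$. For active blocks
$x_B\in[p_B-r/8,q_B]$, so these points are $r/2$-separated within each family. If
$B\subset[0,X]$ is not active, the submean inequality on $|z|=P$ and \eqref{eq:G} give
$\log|G_B(0)|\le-rP/8\pi<-A$. Hence the blocks of Proposition \ref{pr:visible} are active.

The following lemma is also proved in Appendix \ref{S:app}.

\begin{lemma}\label{le:flat}
Let $\mathcal C\subset\D_1^+$ be compact and let $\eps,\varrho>0$. There are
$\theta,P_*>0$ with the following property. Let $P\ge P_*$, and let $E$ be holomorphic
with $|E|\le1$ in $\D_P^+$. Suppose that $|E(z_0)|\ge e^{-\theta\im z_0}$ at some
$z_0\in\D_{P/2}^+$. Then every $z\in P\mathcal C$ outside a set of area at most
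$\eps P^2$ satisfies
\[
|E(z)|\ge e^{-\eps P},\qquad
\Big|\frac{E(z+\zeta)}{E(z)}-1\Big|\le\eps\quad\text{for }|\zeta|\le\varrho.
\]
\end{lemma}

We apply it with $\mathcal C=[-\frac12,\frac12]\times[\frac1K,\frac2K]$,
$\eps=\eta/2K$ and $\varrho=4N\lambda+1$. By \eqref{eq:stable}, all but $o(X)$ active
blocks satisfy $e_B(P/2)<e_B+\min(\theta,r/8)$. For these blocks $E_B$ satisfies the
hypothesis of the lemma.

Let $J=[-P/2,P/2]$. By Fubini's theorem there are a height $y\in[P/K,2P/K]$ and sets
$\mathcal G_B\subset[-(\frac12-\eta)P,(\frac12-\eta)P]$, possibly empty, such that
\begin{equation}\label{eq:goodsize}
\sum_{B\text{ active}}|J\setminus\mathcal G_B|\le C\eta PX
\end{equation}
and, for $\xi\in\mathcal G_B$ and $z=\xi+iy$,
\begin{equation}\label{eq:good}
|E_B(z)|\ge e^{-\eta y/2},\qquad
\Big|\frac{E_B(z+\zeta)}{E_B(z)}-1\Big|\le\eta\quad\text{for }|\zeta|\le\varrho.
\end{equation}

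We write $Q\lesssim Q'$ if $Q\le X^CQ'$ with $C$ independent of $X$. Note that
$X^C=e^{o(y)}$. By the choice of $K$,
\begin{equation}\label{eq:N}
\mathcal N:=e^{-\eta^2P/4}\le e^{-(\ell_1+2)y}.
\end{equation}
Let $\Theta=\Theta_{J,P}$, $\widetilde f_j=\Theta(D)f_j$ and
$\widetilde g_B=\Theta(D)g_B$. All these functions are $\lesssim1$ on $\R$, and
$\widetilde f_j=U(t_j)\widetilde f_1$.

\begin{lemma}\label{le:end}
The total contribution to $\widetilde f_j(x)$ of any set of blocks at distance at least
$\eta$ from $x$ is $\lesssim\mathcal N$. If $B\subset[0,X]$, then
$|\widetilde g_B(x)|\lesssim\mathcal N$ for $x\ge x_B+\eta$. In particular,
$|\widetilde g_B|\lesssim\mathcal N$ everywhere if $B\subset[0,X]$ is not active.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:Theta}. For the second, write
\[
\widetilde g_B(x_B+s)=\frac1{2\pi}\int_J\int_\R
E_B(\xi)e^{is\xi}\gamma_P(\xi-\zeta)\dd\xi\dd\zeta.
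\]
In the inner integral, replace $[-3P/4,3P/4]$ by the other three sides of the rectangle
of height $\eta P/2$ above it. On the new contour $|E_B|\le1$. For $s\ge\eta$, the
integrand is at most $e^{-\eta^2P/2+\eta^2P/4}$ on the top side. On the vertical sides
and on the remaining real half-lines, the Gaussian contributes at most
$e^{\eta^2P/4-P/16}\le\mathcal N$. This proves the second statement. If $B$ is not
active, then $x_B+\eta<p_B-\eta$, which gives the third.
\end{proof}

For an active block $B$, let $p^+$ be the left endpoint of the next block of its family
that is either active or not contained in $[0,X]$. Put
\[
d_B=\min(p^+,q_B+\ell)-x_B\in[r,\ell_1],\qquad
Y_j=\bigcup_B[p_B,q_B+\ell],
\]
where the union is over the active blocks of the $j$-th family. The intervals
$[x_B,x_B+d_B]$ cover $\Omega_j\cap Y_j\cap[0,X]$. Each component of $Y_j$ has length at
least $\ell$, and $Y_j\subset[0,X+\ell]$. Using Proposition \ref{pr:visible} for the
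second inequality, we get
\begin{equation}\label{eq:Y}
\sum_{B\text{ active}}d_B\ge\delta'\sum_j|Y_j|-N\ell,\qquad|Y_1|\ge c_0rX.
\end{equation}

For an active block $B$ of the $j$-th family, set
\[
u_B(s)=e^{ys}\widetilde f_j(x_B+s),\qquad u_B^0(s)=e^{ys}\widetilde g_B(x_B+s).
\]
These functions satisfy
\begin{equation}\label{eq:u}
\sup_{s\le d_B-\eta}|u_B-u_B^0|+\sup_{|s|\ge\eta}|u_B^0|
+\int_{|s|\ge\eta}|u_B^0|\dd s\lesssim e^{-\eta y},
\qquad\sup_{s\le d_B-\eta}|u_B|\lesssim e^{\eta y}.
\end{equation}
Indeed, for $s\le-\eta$ the factor $e^{ys}$ suffices. For $-\eta\le s\le d_B-\eta$, every
other block is either at distance at least $\eta$ from $x_B+s$, or is an inactive block in
$[0,X]$. So Lemma \ref{le:end} and \eqref{eq:N} bound $u_B-u_B^0$ there. They also bound
$u_B^0$ for $\eta\le s\le\ell_1$. For $s\ge\ell_1$, \eqref{eq:Theta} gives
$|u_B^0(s)|\le Pe^{ys-P(s-e_B)^2/4}\le Pe^{-y(s-e_B)}$, and $s-e_B\ge1$. The last bound
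in \eqref{eq:u} follows from the others.

\subsection{Counting dimensions}
A \emph{cell} is a pair $(B,m)$, where $B$ is active and $m\ge0$ is an integer with
$(m+1)\tau\le d_B-\sigma_1$. Let $I_m=[m\tau+\eta,(m+1)\tau-\eta]$.

For each cell there is a subspace $\mathcal V_{B,m}\subset L^2(I_m)$ such that
\begin{equation}\label{eq:V}
\begin{gathered}
\int_{\mathcal G_B}|\widehat\psi|^2\ge\frac34\int_\R|\widehat\psi|^2
\quad\text{for }\psi\in\mathcal V_{B,m},\\
\dim\mathcal V_{B,m}\ge\frac{|I_m|}{2\pi}\big(P-4|J\setminus\mathcal G_B|\big)
-O(\log P).
\end{gathered}
\end{equation}
To see this, take the orthonormal exponentials $\psi_n$ on $I_m$ with frequencies in
$J\cap\frac{2\pi}{|I_m|}\Z$. Bessel's inequality gives
$\sum_n|\widehat\psi_n|^2\le|I_m|$, and a direct computation gives
$\sum_n\int_{\R\setminus J}|\widehat\psi_n|^2=O(\log P)$. On their span, the form
$\frac1{2\pi}\int_{\R\setminus\mathcal G_B}|\widehat\psi|^2$ thus has trace at most
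$\frac{|I_m|}{2\pi}|J\setminus\mathcal G_B|+O(\log P)$. We keep the eigenvectors with
eigenvalue at most $1/4$.

Let $\mathcal V=\bigoplus\mathcal V_{B,m}$. An active block has at least
$(d_B-\sigma_1-\tau)/\tau$ cells and at most $\ell_1/\tau$ cells, and $d_B\ge r$. So
\eqref{eq:goodsize}, \eqref{eq:Y} and \eqref{eq:V} give
\begin{equation}\label{eq:dimlow}
\dim\mathcal V\ge\frac P{2\pi}
\Big[\delta'\Big(1-\frac{\sigma_1+\tau}r\Big)\sum_j|Y_j|-C\eta X\Big].
\end{equation}

To $\psi=(\psi_{B,m})\in\mathcal V$ we associate the Schwartz function
\[
v_\psi=\sum_{j=1}^N\sum_{(B,m)}U(-t_j)\int\psi_{B,m}(s')e^{-ys'}
\big[\phi_j(\cdot-x_B)\widetilde f_j\big](\cdot-\alpha_j-s')\dd s',
\]
where the inner sum is over the cells of the $j$-th family. By \eqref{eq:gal},
\begin{equation}\label{eq:v}
\begin{split}
&U(t_j)v_\psi(x+\alpha_j)\\
&\quad=\sum_{j'}\sum_{(B',m')}\iint\psi_{B',m'}(s')e^{-ys'}w_{j'}(\beta)
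e^{i\vartheta}\widetilde f_j\big(x-s'+\sigma_{jj'}(\beta)\big)\dd\beta\dd s',
\end{split}
\end{equation}
with real phases $\vartheta$. We say that $\psi$ is \emph{normalized} if
$\max_{j,m}\sum_B\|\psi_{B,m}\|^2=1$, the sum being over the $j$-th family.

\begin{proposition}\label{pr:indep}
If $\psi\in\mathcal V$ is normalized, then $|U(t_j)v_\psi(x)|\ge e^{-(\ell_1+1)y}$ for
some $j$ and some $x$ at bounded distance from $[0,X]$.
\end{proposition}

\begin{proof}
Fix $j$ and $m$ that realize the maximum. Below, $B$ and $B'$ run through the blocks of
the $j$-th family for which $(B,m)$ and $(B',m)$ are cells.

\smallskip
\textbf{Step 1.} The other cells do not interfere. For $s\in[m\tau,(m+1)\tau]$, consider
\[
\Psi_B(s)=e^{ys}\,U(t_j)v_\psi(x_B+\alpha_j+s).
\]
In a term of \eqref{eq:v} with $j'\ne j$, write $\sigma=\sigma_{jj'}(\beta)$. Then
\[
e^{y(s-s')}|\widetilde f_j(x_B+s-s'+\sigma)|=e^{-y\sigma}|u_B(s-s'+\sigma)|.
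\]
By \eqref{eq:sigma} and the definition of a cell, $s-s'+\sigma\le d_B-\eta$. So by
\eqref{eq:u} these terms contribute $\lesssim e^{(\eta-\sigma_0)y}\le e^{-\eta y}$ to
$\Psi_B$.

In a term with $j'=j$ and $m'\ne m$ we have $\sigma=0$ and $|s-s'|\ge\eta$. By
\eqref{eq:u} these terms also contribute $\lesssim e^{-\eta y}$. In the remaining terms we
replace $u_B$ by $u_B^0$, with the same error. Thus
$|\Psi_B-\Psi_B^0|\lesssim e^{-\eta y}$ on $[m\tau,(m+1)\tau]$, where
\[
\Psi_B^0(s)=\sum_{B'}\int\psi_{B',m}(s')\,\phi_j(x_B-x_{B'}+s-s')\,u_B^0(s-s')\dd s'.
\]
This last function is defined on all of $\R$. By \eqref{eq:u} and Young's inequality, its
$L^2$ norm outside $[m\tau,(m+1)\tau]$ is $\lesssim e^{-\eta y}$.

\smallskip
\textbf{Step 2.} The main term. With $z=\xi+iy$ we have
$\widehat{u_B^0}(\xi)=(\Theta E_B)(z)$. Hence
\[
\widehat{\Psi_B^0}(\xi)=\sum_{B'}M_{BB'}(\xi)\widehat\psi_{B',m}(\xi),\qquad
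M_{BB'}(\xi)=\int w_j(\beta)e^{i\beta(x_B-x_{B'})}(\Theta E_B)(z-\beta)\dd\beta.
\]
Let $\xi\in\mathcal G_B$. Since $y\le\eta P/4$, \eqref{eq:Theta} gives
$\Theta(z+\zeta)=1+o(1)$ for $|\zeta|\le\varrho$. Together with \eqref{eq:good}, this
gives $(\Theta E_B)(z+\zeta)=E_B(z)(1+O(\eta))$ on the same disc. Cauchy's estimates and
two integrations by parts in $\beta$ yield
\[
\frac{M_{BB'}(\xi)}{E_B(z)}=\phi_j(x_B-x_{B'})
+O\big(\eta(1+|x_B-x_{B'}|)^{-2}\big).
\]

For fixed $\xi$, keep only the rows $B$ with $\xi\in\mathcal G_B$. By \eqref{eq:phi} and
Schur's test, the matrix on the left differs from the corresponding rows of the identity
by an operator of norm at most $\frac14+C\eta\le\frac12$. We now use \eqref{eq:good}, the
triangle inequality in $L^2(\R;\ell^2)$, and \eqref{eq:V}, to obtain
\[
\Big(\sum_B\|\Psi_B^0\|^2\Big)^{1/2}\ge
e^{-\eta y/2}\Big(\frac{\sqrt3}2-\frac12\Big).
\]
This is much larger than the errors of Step 1. Therefore
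$|\Psi_B(s)|\ge X^{-C}e^{-\eta y/2}$ for some $B$ and some $s\in[0,\ell_1]$, and the
proposition follows.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:uniq}]
Choose $k$ such that $|Y_k|$ is minimal, and put $v=U(t_k)v_\psi(\cdot+\alpha_k)$. Let
$Y^+=Y_k+[-2r,L+2r]$. Since the components of $Y_k$ have length at least $\ell$,
\[
|Y^+|\le\Big(1+\frac{L+4r}\ell\Big)\frac1N\sum_j|Y_j|.
\]
Let $\psi$ be normalized. In \eqref{eq:v} we have $0\le s'\le\ell_1$ and
$0\le\sigma_{kj'}\le\sigma_1<r$. So Lemma \ref{le:end} gives
\begin{equation}\label{eq:small}
|v|\lesssim\mathcal N\ \text{ on }[\eta X,X-\eta X]\setminus Y^+,\qquad
|v|\lesssim1\ \text{ on }\R.
\end{equation}
Since $|\widehat f|\le1$, we also have
\begin{equation}\label{eq:spec}
|\widehat v(\xi)|\lesssim\sup_{|\beta|\le4N\lambda}\Theta(\xi-\beta).
\end{equation}

Let $J^+=(1+4\eta)J$, $\Theta_+=\Theta_{J^+,P}$ and $b=2\pi/|J^+|$. We impose on $\psi$
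the linear conditions
\begin{equation}\label{eq:sample}
v(nb)=0\quad\text{whenever }n\in\Z\text{ and }
nb\in Y^+\cup[-\eta X,\eta X]\cup[X-\eta X,X+\eta X].
\end{equation}
There are at most $\frac P{2\pi}(|Y^+|+C\eta X)$ of them. Compare this with
\eqref{eq:dimlow}, using \eqref{eq:slack} and $\sum_j|Y_j|\ge c_0rX$. If $\eta$ is small
enough, $\dim\mathcal V$ is larger than the number of conditions. So some normalized
$\psi$ satisfies \eqref{eq:sample}. By \eqref{eq:small}, $|v(nb)|\lesssim\mathcal N$ for
all $nb\in[-\eta X,X+\eta X]$.

We now recover $v$ from its samples. Let $v_1=b\sum_nv(nb)\check\Theta_+(\cdot-nb)$. By
Poisson summation, $\widehat v_1=\Theta_+\sum_n\widehat v(\cdot+n|J^+|)$. Moreover
$\sum_n\Theta_+(\cdot+n|J^+|)=1$. Hence, by \eqref{eq:Theta} and \eqref{eq:spec},
\[
\|\widehat v_1-\widehat v\|_{L^1}\le2\int|\widehat v|(1-\Theta_+)\dd\xi
\lesssim\mathcal N.
\]

The function $\check\Theta_+$ is an integral of the Gaussians
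$e^{i\zeta x}\check\gamma_P$ over $\zeta\in J^+$, and
\[
|U(t)\check\gamma_P(x)|\le\exp\Big(-\frac{Px^2}{4(1+t^2P^2)}\Big).
\]
Since $P=o(X)$, \eqref{eq:gal} shows that $|U(t)\check\Theta_+(x)|\le CPe^{-cx^2/P}$ for
$|t|\le T$ and $|x|\ge\eta X/2$, with $c=c(T)>0$. Also
$|U(t)\check\Theta_+|\le|J^+|$ everywhere. Summing over $n$, we obtain
\[
|U(t)v(x)|\lesssim\mathcal N\le e^{-(\ell_1+2)y}
\qquad\text{for }|t|\le T,\quad x\in[-\eta X/2,X+\eta X/2].
\]
Taking $t=t_j-t_k$ contradicts Proposition \ref{pr:indep}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{S:main}

\begin{proof}[Proof of part \emph{(i)}]
Suppose that \eqref{eq:snap} fails. Then there are unit vectors $u_n$ such that the
functions $r_{n,j}=U(-t_j)\one_\Omega U(t_j)u_n$ satisfy $\sum_j\|r_{n,j}\|^2\le1/n$.

Let $\varphi$ be a normalized Gaussian. For $z=(x_0,\xi)\in\R^2$, put
$\varphi_z(x)=e^{i\xi x}\varphi(x-x_0)$ and
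\[
Q_z(u)=\int_{\R^2}\frac{|\langle u,\varphi_{z'}\rangle|^2}{(1+|z'-z|)^3}\dd z'.
\]
Both $\int|\langle u,\varphi_z\rangle|^2\dd z$ and $\int Q_z(u)\dd z$ are constant
multiples of $\|u\|^2$. So there are points $z_n$ with
\[
0<Q_{z_n}(u_n)+n\sum_jQ_{z_n}(r_{n,j})\le C|c_n|^2,\qquad
c_n=\langle u_n,\varphi_{z_n}\rangle.
\]

Let $\pi_n$ be the unitary time-frequency shift that sends $\varphi_{z_n}$ to $\varphi$.
The inversion formula for the wave packet transform gives
$|\langle u,\chi\rangle|\le C_\chi Q_0(u)^{1/2}$, where $C_\chi$ is a Schwartz seminorm of
$\chi$. Along a subsequence, therefore, $f_n=\pi_nu_n/c_n$ converges in $\mathcal S'$ to
some $f$ with $\langle f,\varphi\rangle=1$. Also $\pi_nr_{n,j}/c_n\to0$ in $\mathcal S'$.
By \eqref{eq:gal}, this means that $\one_{\Omega_{n,j}}U(t_j)f_n\to0$ in $\mathcal S'$,
where $\Omega_{n,j}$ is a translate of $\Omega$.

Cut $\Omega$ into intervals with lengths in $[r,2r]$. Along a further subsequence, the
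intervals of $\Omega_{n,j}$ converge to disjoint open intervals with lengths in $[r,2r]$.
Their union $\Omega_j$ is $r$-coarse, its density is at least $\dens\Omega$, and $U(t_j)f$
vanishes on it. Theorem \ref{thm:uniq} gives $f=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of parts \emph{(ii)} and \emph{(iii)}]
\textbf{Step 1.} Frequency decomposition. Shrink $\Omega$ by some $\eps_1>0$ to a set
$\Omega'$ that still satisfies \eqref{eq:cond}. Let $0<\eps<\eps_1$, and let
$\omega=\sup_{|x-x'|\le\eps}|V(x)-V(x')|$. Take $k\in C_c^\infty(-\eps,\eps)$ with
$2\pi\|k\|^2=1$, and put $\Pi_\xi g=(e^{i\xi\,\cdot}k)*g$. Plancherel's theorem in $\xi$ gives
\begin{equation}\label{eq:Pi}
\begin{aligned}
&\int\|\Pi_\xi g\|^2\dd\xi=\|g\|^2,
&&\int\|\Pi_\xi g\|_{\Omega'}^2\dd\xi\le\|g\|_\Omega^2,\\
&\int\|[\Pi_\xi,V]g\|^2\dd\xi\le\omega^2\|g\|^2,\qquad
&&\int\|(D-\xi)\Pi_\xi g\|^2\dd\xi\le C_\eps\|g\|^2.
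\end{aligned}
\end{equation}
The function $v_\xi(t)=\Pi_\xi u(t)$ solves
$(-i\partial_t-H)v_\xi=[\Pi_\xi,V]u$. Below, constants without subscripts are independent
of $\eps$, $\mu$ and $n$.

\smallskip
\textbf{Step 2.} High frequencies. Let $V_\eps$ be a mollification of $V$ at scale $\eps$,
so that $|V-V_\eps|\le\omega$. For $|\xi|\ge\mu\ge1$, let $\Phi_\xi$ be a real primitive of
$-V_\eps/2\xi$. A direct computation gives
\begin{align*}
e^{i\Phi_\xi}(-i\partial_t-D^2)(e^{-i\Phi_\xi}v_\xi)
={}&(V-V_\eps)v_\xi+[\Pi_\xi,V]u\\
&-\frac{V_\eps}\xi(D-\xi)v_\xi-\big(i\Phi_\xi''+(\Phi_\xi')^2\big)v_\xi.
\end{align*}
By \eqref{eq:Pi}, the squared norm of the right-hand side, integrated over $|\xi|\ge\mu$, is
at most $(C\omega^2+C_\eps\mu^{-2})\|u_0\|^2$ at each time. We apply part (i) for $\Omega'$,
together with Duhamel's formula, to $e^{-i\Phi_\xi}v_\xi$. Integrating in $\xi$, we get
\begin{equation}\label{eq:hf}
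\int_{|\xi|\ge\mu}\|\Pi_\xi u_0\|^2\dd\xi\le C\sum_j\|u(t_j)\|_\Omega^2
+(C\omega^2+C_\eps\mu^{-2})\|u_0\|^2.
\end{equation}
The integral over $|\xi|\le\mu$ is at most $C_{\eps,\mu}\|u_0\|_{H^{-1}}^2$. Since $V$ is
uniformly continuous, $\omega\to0$ as $\eps\to0$. Choosing $\eps$ small and then $\mu$
large proves (ii).

\smallskip
\textbf{Step 3.} Low frequencies. The set $\Omega'$ is thick. By \eqref{eq:SSY} on
$[t_1,t_N]$, Duhamel's formula and \eqref{eq:Pi},
\[
\int_{|\xi|\le\mu}\|\Pi_\xi u_0\|^2\dd\xi\le
C\int_{|\xi|\le\mu}\int_{t_1}^{t_N}\|v_\xi(t)\|_{\Omega'}^2\dd t\dd\xi
+C\omega^2\|u_0\|^2.
\]
For $|\xi|\le\mu$ we have $\|\partial_tv_\xi\|=\|\Pi_\xi Hu\|\le C_{\eps,\mu}\|u_0\|$. So we
may replace the time integral by a Riemann sum with $n$ equally spaced nodes
$s_1,\dots,s_n$. Using \eqref{eq:Pi} once more,
\[
\int_{|\xi|\le\mu}\|\Pi_\xi u_0\|^2\dd\xi\le\frac Cn\sum_{m=1}^n\|u(s_m)\|_\Omega^2
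+\Big(C\omega^2+\frac{C_{\eps,\mu}}n\Big)\|u_0\|^2.
\]
Add this to \eqref{eq:hf}. Choosing $\eps$ small, then $\mu$ large, then $n$ large
proves (iii).
\end{proof}

\appendix
\section{Proof of Lemmas \ref{le:sparse} and \ref{le:flat}}\label{S:app}

\begin{proof}[Proof of Lemma \ref{le:sparse}]
\textbf{Step 1.} Two comparable subharmonic functions. For $z=x+iy$ with $\pm y>0$, put
\[
\Phi_m(z)=\frac1{2\pi i}\int_\R\frac{F(s)e^{-i\xi_ms}}{s-z}\dd s
=\pm\frac1{2\pi}\int_{\pm(\xi-\xi_m)>0}\widehat F(\xi)e^{i(\xi-\xi_m)z}\dd\xi.
\]
The spectral gaps give $|\Phi_m(z)|\le e^{-\kappa|y|}$. Consider also the entire functions
\[
h_m(z)=\frac1{2\pi}\int_{\xi_m}^{\xi_{m+1}}\widehat F(\xi)e^{i(\xi-\xi_m)z}\dd\xi
=\Phi_m(z)-e^{i(\xi_{m+1}-\xi_m)z}\Phi_{m+1}(z).
\]
Conversely, $\Phi_m$ is the sum of the terms $\pm e^{i(\xi_{m'}-\xi_m)z}h_{m'}$ over
$m'\ge m$ when $y>0$, and over $m'<m$ when $y<0$. Hence
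\[
\sup_m|h_m|\le2e^{\kappa'|y|}\sup_m|\Phi_m|,\qquad
\sup_m|\Phi_m|\le C\Big(1+\frac1{|y|}\Big)\sup_m|h_m|.
\]

Let $\Phi_m^\flat$ be the part of the Cauchy integral over $[-R,R]\setminus S$. With
$\rho=Re^{-R}$ we have $|\Phi_m^\flat|\le\rho/|y|$. The functions $\Phi_m-\Phi_m^\flat$ are
holomorphic in $\D_R\setminus S$, and locally bounded there uniformly in $m$. Therefore
\[
u=\log\Big(\rho+\sup_m|\Phi_m-\Phi_m^\flat|\Big),\qquad
v=\log\Big(\rho+\sup_m|h_m|\Big)
\]
are continuous and subharmonic in $\D_R\setminus S$ and in $\mathbb C$, respectively. The
bounds above give, in $\D_R$,
\begin{equation}\label{eq:comp}
\begin{aligned}
|u-v|&\le C+\kappa'|y|+\log(1+1/|y|),\\
u&\le C-\min(\kappa,\tfrac12)|y|+\log(1+1/|y|).
\end{aligned}
\end{equation}

\smallskip
\textbf{Step 2.} A Jensen formula. Let $\omega_1$ and $\omega_2$ be smooth radial
probability densities supported in $\D_a$ and in $\{\frac12<|z|<\frac34\}$, where
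$a<\frac12$ is small. The compactly supported radial solution of
$\Delta\theta=\omega_2-\omega_1$ is nonnegative and supported in $\D_1$. Put
$\theta_R=\theta(\cdot/R)$ and $\omega_{k,R}=R^{-2}\omega_k(\cdot/R)$.

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ near $S$, supported within
distance $1$ of $S$, and with $\|\chi\|_{C^2}\le C$. By subharmonicity,
$\int u\,\Delta(\theta_R(1-\chi))\ge0$ and $\int v\,\Delta(\theta_R\chi)\ge0$. Using
\eqref{eq:comp}, we obtain
\[
\int u\,(\omega_{2,R}-\omega_{1,R})=\int u\,\Delta\theta_R
\ge\int(u-v)\Delta(\theta_R\chi)\ge-C_a\eps R.
\]
By \eqref{eq:comp} and the submean inequality for $v$,
\[
\int u\,\omega_{2,R}\le-c_1R+C,\qquad
\int u\,\omega_{1,R}\ge v(0)-\kappa'aR-C_a,
\]
where $c_1>0$ does not depend on $a$. Thus
$v(0)\le(-c_1+\kappa'a+C_a\eps)R+C_a$. We choose $a$ small, then $\eps$ small, then $R_0$
large. Since $|h_m(0)|\le e^{v(0)}$, the lemma follows.
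\end{proof}

\begin{proof}[Proof of Lemma \ref{le:flat}]
It suffices to prove the conclusion for all large indices along any sequence of functions
$E$ with $P\to\infty$ and $\theta\to0$. The function $v=P^{-1}\log|E(P\,\cdot)|$ is
subharmonic and nonpositive in $\D_1^+$, and $v(z_0/P)\ge-\theta\im(z_0/P)$.

For $\frac34\le a\le\frac78$, the harmonic measure of $\D_a^+$ seen from $z_0/P$ has density
at least $c\im(z_0/P)\sin\vartheta$ at the point $ae^{i\vartheta}$. Hence
\[
\int_0^\pi|v(ae^{i\vartheta})|\sin\vartheta\dd\vartheta\le C\theta.
\]
A sequence of nonpositive subharmonic functions that does not tend to $-\infty$ locally
uniformly has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function
\cite[Theorem 4.1.9]{Ho}. Here any such limit vanishes on an open set, so it vanishes
identically by the maximum principle. Thus $v\to0$ in $L^1_{\rm loc}(\D_1^+)$. It follows
that the positive measures $\Delta v$ tend to zero locally. By the Riesz decomposition,
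$\nabla v\to0$ in $L^1_{\rm loc}$.

Let $\mathcal C'\subset\D_1^+$ be a compact neighbourhood of $\mathcal C$. In terms of $E$,
we have shown that $P\mathcal C'$ contains $o(P)$ zeros, and that
\[
\int_{P\mathcal C'}|\log|E||=o(P^3),\qquad\int_{P\mathcal C'}|E'/E|=o(P^2).
\]
Remove the discs of radius $2\varrho$ around the zeros; their total area is $o(P)$. At each
remaining point $z\in P\mathcal C$,
\[
\sup_{|\zeta|\le\varrho}|E'/E|(z+\zeta)\le C_\varrho\int_{z+\D_{2\varrho}}|E'/E|.
\]
Chebyshev's inequality now gives both conclusions outside a set of area $o(P^2)$.
\end{proof}

\end{document}
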